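\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1:\/} }{\hfill{\it Q.E.D.}\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\RH}{{\cal RH}_\infty}

\begin{document}

\title{\bf Robust ${\cal H}_2$ State-Feedback Control of LFT Systems:\\
A Logarithmic Guarantee and a Matching Hardness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how closely the robust ${\cal H}_2$ state-feedback problem can be approximated. We consider discrete-time linear fractional transformation (LFT) plants with structured time-varying uncertainty and no direct noise feedthrough. The cost is Paganini's robust ${\cal H}_2$ measure, and controllers are linear time-invariant, of any finite order. A plant-size linear matrix inequality (LMI) gives a lower bound $\gamma_0$ on the optimum. We construct dynamic controllers showing that the optimum is at most $(\frac2\pi\ln\kappa+2.4)\gamma_0$. Here $\kappa=\sqrt m\,\gamma_\infty/\gamma_0$, with $m$ the number of noise inputs and $\gamma_\infty$ the optimal robust ${\cal H}_\infty$ level. The leading constant is sharp. We then convert every gap of this LMI into an NP-hardness result with the same gap, up to an arbitrarily small loss. Thus the problem is NP-hard although the state is measured and the controller order is free, and its approximation threshold is $\frac2\pi\ln\kappa$ up to an additive $2.4$.
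\end{abstract}

\section{Introduction}

When the state is measured, both nominal ${\cal H}_2$ control and robust ${\cal H}_\infty$ control with constant scalings reduce to LMIs. In both problems static gains approach the optimum, and a record of past disturbances brings no benefit. Robust ${\cal H}_2$ control combines the two, and one would like it to have an equally complete theory.

For analysis such a theory exists. Paganini \cite{Pag99} described white noise by sets of signals and obtained a convex test that is necessary and sufficient under structured time-varying uncertainty. Its state-space form \cite{Pag99a} involves two solutions $P_-<P_+$ of one bounded-real inequality. This obstructs synthesis, because the usual change of variables cannot be made for two Lyapunov matrices and a single gain.

The closest earlier work is that of Wu \cite{Wu26}, who ties $P_-$ and $P_+$ to a common slack matrix in the manner of \cite{DeGB02} and obtains sufficient LMI conditions. Their distance from the optimum is not estimated. Convex synthesis is well developed for the different costs that use one Lyapunov matrix \cite{KhaR91,Sto93,RosS23,PaiWTZ26}; see \cite{PagF00} for a comparison of the criteria. For a fixed scaling, Paganini's cost is of the ``white and non-causal'' type studied in \cite{ZhoGBD94}. A cost of similar form arises in distributionally robust control, where non-rational optimal controllers are reported \cite{HajKMH24}. We know of no earlier tight approximation guarantee for Paganini's cost, and of no hardness result for it under state feedback of unrestricted order.

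This paper supplies both. We remove the slack matrix and let $P_-$ and $P_+$ have unrelated gains. The resulting LMI has a value $\gamma_0$ that is at most the state-feedback optimum $\gamma_\star$. Our first result turns its solutions into dynamic controllers and shows, for $0<\gamma_0<\infty$, that
\[
\gamma_0\le\gamma_\star\le\Big(\frac2\pi\ln\kappa+2.4\Big)\gamma_0,\qquad \kappa=\frac{\sqrt m\,\gamma_\infty}{\gamma_0}.
\]
The ratio $\kappa$ is the factor that a robust ${\cal H}_\infty$ design already guarantees. The new factor has no other dependence on the dimensions or the block structure, and the uncertainty set is not shrunk. By comparison, the level certified by \cite[Theorem 1]{Wu26} can exceed $\gamma_\star$ by the factor $\frac12\sqrt\kappa$. A plant with two states shows that the constant $2/\pi$ is sharp. Finally, unless ${\rm P}={\rm NP}$, no polynomial-time test has a smaller worst-case gap than this LMI, for any fixed rational bound on $\kappa$. Theorem~\ref{thm:threshold} gives the precise statement.

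The logarithm has a physical source. The state reveals the combined effect of the noise and the uncertainty, but need not reveal them separately. We bound the price of this ambiguity by a two-weight inequality for the Riesz projection. The single-resolvent step in its proof is a form of Koosis' theorem \cite{Koo80}, whose operator-valued version is due to Pushnitski and Volberg \cite{PusV13}. We average such weights over many scales to get the sharp constant, which is also Pichorides' constant in Zygmund's $L\log L$ inequality \cite{Pic72}. Converting relaxation gaps into hardness is a familiar theme in combinatorial optimization \cite{Rag08}. Our reduction is directly from 3-SAT.

{\bf Notations}.
Transfer matrices are functions of the unit delay $\lambda$. The set $\RH$ consists of the real rational ones with no poles in $|\lambda|\le1$, and $\deg$ is the McMillan degree. An integral without limits is the average over $|\lambda|=1$, and $\|G\|_2^2=\int\tr G^*G$. We identify $\ell_2=\ell_2({\bf Z})$ with $L^2$ of the circle. Its subspace $\ell_2^+$ consists of the sequences vanishing at negative times, and $\Pi$ is the orthogonal (Riesz) projection onto $\ell_2^+$. For $G\in\RH$, $T_G$ is multiplication by $G$ on $\ell_2^+$, so $T_G^*f=\Pi(G^*f)$. We write $|v|_P^2=v^*Pv$ and $x^+(k)=x(k+1)$.

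Section 2 defines the cost. Section 3 gives the synthesis condition and the controller. Section 4 proves sharpness and hardness. Section 5 contains two examples, and Section 6 concludes.

\section{Robust ${\cal H}_2$ Performance Analysis}

As in \cite{Wu26}, the plant is
\begin{equation}\label{plant}
x^+=Ax+B_0p+B_1d+B_2u,\qquad
z=\begin{bmatrix}q\\ e\end{bmatrix}=Cx+D_0p+D_2u,\qquad p=\Delta q,
\end{equation}
with state $x\in{\bf R}^n$, noise $d\in{\bf R}^m$, control $u$ and error $e$. The uncertainty $\Delta$ is a block-diagonal linear time-varying contraction with repeated scalar blocks and full blocks. The scaling set ${\cal D}$ consists of the positive definite matrices that commute with this structure. For $X\in{\cal D}$ put $\hat X=\diag\{X,I\}$, partitioned like $z$. No rank or regularity assumption is made.

Controllers have the form
\begin{equation}\label{ctrl}
x_K^+=A_Kx_K+B_Kx+B_dd,\qquad u=C_Kx_K+D_Kx,
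\end{equation}
with $x_K$ of any finite dimension. We call \eqref{ctrl} a {\it noise-informed} controller, and a {\it state-feedback} controller when $B_d=0$. Let $M=[M_p\ \ M_d]$ be the closed-loop transfer matrix from $(p,d)$ to $z$.

A {\it certificate} for an internally stabilizing controller $K$ is a pair $(X,Y)$, with $X\in{\cal D}$ and $Y$ a continuous Hermitian function, such that on the unit circle
\begin{equation}\label{cert}
M^*\hat X^{-1}M<\diag\{X^{-1},Y\}.
\end{equation}
Define $\gamma(K)^2$ as the infimum of $\int\tr Y$ over certificates, or $+\infty$ if there are none. Paganini \cite{Pag99} identifies this cost with the worst-case ${\cal H}_2$ norm for set-based white noise. Our proofs use only its definition through \eqref{cert}. The quantity of interest is
\[
\gamma_\star=\inf\{\gamma(K):K\text{ is a stabilizing state-feedback controller}\}.
\]
By Schur complements, \eqref{cert} is equivalent to each of
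\begin{align}
&Y>0,\qquad M_pXM_p^*+M_dY^{-1}M_d^*<\hat X,\label{cert2}\\
&\Phi:=\hat X-M_pXM_p^*>0,\qquad Y>M_d^*\Phi^{-1}M_d.\label{cert3}
\end{align}

Let $({\cal A},[{\cal B}_0\ {\cal B}_1],{\cal C},[D_0\ 0])$ be the closed-loop realization, and set
\[
\Xi({\cal P})=\begin{bmatrix}{\cal P}&\\&\hat X\end{bmatrix}
-\begin{bmatrix}{\cal A}\\{\cal C}\end{bmatrix}{\cal P}\begin{bmatrix}{\cal A}\\{\cal C}\end{bmatrix}^T
-\begin{bmatrix}{\cal B}_0\\D_0\end{bmatrix}X\begin{bmatrix}{\cal B}_0\\D_0\end{bmatrix}^T.
\]
We need the necessity half of the state-space test of \cite{Pag99a}, and include a discrete-time proof.

\begin{lem}\label{lem:ana}
If $(X,Y)$ is a certificate with $\int\tr Y<\gamma^2$, there are ${\cal P}_+>{\cal P}_->0$ such that $\Xi({\cal P}_\pm)>0$ and $\tr{\cal B}_1^T({\cal P}_+-{\cal P}_-)^{-1}{\cal B}_1<\gamma^2$.
\end{lem}

\begin{proof}
Put $G=\lambda{\cal C}(I-\lambda{\cal A})^{-1}$, so that $M_d=G{\cal B}_1$. By \eqref{cert3}, for small $\epsilon>0$ we have $\Phi_\epsilon:=\Phi-\epsilon GG^*>0$ and $\int\tr M_d^*\Phi_\epsilon^{-1}M_d<\gamma^2$. Apply the Riccati form of the bounded real lemma \cite{ZhoDG96} to $\hat X^{-1/2}[M_pX^{1/2}\ \ \sqrt\epsilon\,G]$. It gives a symmetric ${\cal P}_-$, a matrix $R>0$ and a gain $E$ such that ${\cal A}_E={\cal A}-E{\cal C}$ is stable and
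\[
\Xi({\cal P}_-)=U\diag\{\epsilon I,R\}U^T,\qquad U=\begin{bmatrix}I&E\\0&I\end{bmatrix}.
\]
Thus $\Xi({\cal P}_-)>0$, and stability of ${\cal A}$ gives ${\cal P}_->0$.

The identity $\Phi=[G\ \ I]\,\Xi({\cal P}_-)[G\ \ I]^*$ yields $\Phi_\epsilon=(I+GE)R(I+GE)^*$. Also $(I+GE)^{-1}G=\lambda{\cal C}(I-\lambda{\cal A}_E)^{-1}$. Hence $\int\tr M_d^*\Phi_\epsilon^{-1}M_d=\tr{\cal B}_1^TS_0{\cal B}_1$, where $S_0={\cal A}_E^TS_0{\cal A}_E+{\cal C}^TR^{-1}{\cal C}$. Choose $S>0$ near $S_0$ with $S>{\cal A}_E^TS{\cal A}_E+{\cal C}^TR^{-1}{\cal C}$ and $\tr{\cal B}_1^TS{\cal B}_1<\gamma^2$. Then ${\cal P}_+={\cal P}_-+S^{-1}$ satisfies
\[
U^{-1}\Xi({\cal P}_+)U^{-T}=\begin{bmatrix}S^{-1}+\epsilon I&\\&R\end{bmatrix}
-\begin{bmatrix}{\cal A}_E\\{\cal C}\end{bmatrix}S^{-1}\begin{bmatrix}{\cal A}_E\\{\cal C}\end{bmatrix}^T,
\]
which is positive definite by a Schur complement.
\end{proof}

\section{Robust ${\cal H}_2$ State-Feedback Control}

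\subsection{Synthesis Condition}

Put ${\cal N}=\diag\{0,B_1B_1^T,0\}$ and
\[
{\cal L}(P,Z,X)=\begin{bmatrix}
P&(AP+B_2Z)^T&(CP+D_2Z)^T\\
AP+B_2Z&P-B_0XB_0^T&-B_0XD_0^T\\
CP+D_2Z&-D_0XB_0^T&\hat X-D_0XD_0^T
\end{bmatrix}.
\]
Let $\gamma_0^2$ be the infimum of $\tr Q$ over symmetric $P_\pm,Q$, matrices $Z_\pm$ and $X\in{\cal D}$ subject to
\begin{equation}\label{lmi}
{\cal L}(P_-,Z_-,X)>0,\qquad{\cal L}(P_+,Z_+,X)>0,\qquad
\begin{bmatrix}Q&B_1^T\\B_1&P_+-P_-\end{bmatrix}>0.
\end{equation}
The two gains $Z_\pm P_\pm^{-1}$ need not agree. Let $\gamma_\infty$ be the infimum of the $\beta>0$ for which
\begin{equation}\label{hinf}
{\cal L}(P,Z,X)>\beta^{-2}{\cal N},\qquad X\in{\cal D},
\end{equation}
is solvable. This is the standard robust ${\cal H}_\infty$ state-feedback level. By the bounded real lemma, \eqref{hinf} is solvable exactly when some static gain has a certificate with $Y=\beta^2I$. In particular $\gamma_\star\le\sqrt m\,\gamma_\infty$.

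\begin{thm}\label{thm:main}
The following hold for every plant \eqref{plant}.
\begin{enumerate}
\item[(i)] $\gamma_0$ is the infimum of $\gamma(K)$ over noise-informed controllers. In particular $\gamma_0\le\gamma_\star$.
\item[(ii)] Suppose $\gamma>\gamma_0$, $\kappa\ge1$ and $\kappa\gamma>\sqrt m\,\gamma_\infty$. Put $\tau=\lceil\ln(33\kappa^2)\rceil$. There is a state-feedback controller of order at most $n(1+\tau^2)$ with
\[
\gamma(K)\le\Big(\frac2\pi\ln\kappa+2.4\Big)\gamma.
\]
\end{enumerate}
\end{thm}

By taking limits, the same bound holds for $\gamma_\star$ when the hypotheses of (ii) are non-strict. The proof rests on two lemmas.

\subsection{From the LMI to a Frequency Weight}

We use the four-block distance formula \cite{FeiF85,FoiF90}. If $G_1,G_2,G_3\in\RH$, with $G_2^*G_2>0$ and $G_3G_3^*>0$ on the circle, then
\begin{equation}\label{four}
\inf_{\Theta\in\RH}\|G_1+G_2\Theta G_3\|_\infty
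=\sup\big\{{\rm dist}(G_1f,\,G_2\ell_2^+):\ f\in\ell_2,\ \|f\|\le1,\ G_3f\in\ell_2^+\big\}.
\end{equation}
Inner--outer factorization of $G_2$ and $G_3$ brings this to its usual block form.

\begin{lem}\label{lem:weight}
Let $c\ge0$, ${\cal L}(P_\pm,Z_\pm,X)>c\,{\cal N}$ with $X\in{\cal D}$, and $\Gamma=P_+-P_->0$. There is $g\in\RH$ with $m$ columns, $\deg g\le n$ and $\|g\|_2^2\le\tr B_1^T\Gamma^{-1}B_1$ that has the following property. Let $N$ be $m\times m$ with $N,N^{-1}\in\RH$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{tw}
\|N^*f\|^2\le\|h\|^2+c\|f\|^2\qquad\text{whenever } h\in\ell_2^+,\ f=T_g^*h.
\end{equation}
Then a state-feedback controller of order at most $n+\deg N$ has the certificate $(X,(NN^*)^{-1})$.
\item[(b)] If \eqref{tw} holds with $\Pi N^*f$ in place of $N^*f$, then a noise-informed controller has this certificate.
\end{enumerate}
\end{lem}

\begin{proof}
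Rescale $p$ and $z$ so that $X$ and $\hat X$ are identities. Apply the preliminary feedback $Z_-P_-^{-1}$, so that $Z_-=0$ and $A$ is stable. Let $F=Z_+P_+^{-1}$ in these coordinates.

{\it Step 1: the filter $g$.} For vectors $(\zeta^+,\hat z)$ define
\[
\zeta=A^T\zeta^++C^T\hat z,\quad \hat p=B_0^T\zeta^++D_0^T\hat z,\quad
\hat d=B_1^T\zeta^+,\quad \hat u=B_2^T\zeta^++D_2^T\hat z.
\]
The two LMIs say that the forms
\[
|\hat z|^2-|\hat p|^2-c|\hat d|^2+|\zeta^+|^2_{P_-}-|\zeta|^2_{P_-},\qquad
|\hat z|^2-|\hat p|^2-c|\hat d|^2+|\zeta^+|^2_{P_+}-|\zeta+F^T\hat u|^2_{P_+}
\]
are positive definite. Put
\[
\sigma_\pm=(1-\epsilon)|\hat z|^2-|\hat p|^2-c|\hat d|^2-\epsilon|\zeta^+|^2+\mu|\hat u|^2+|\zeta^+|^2_{P_\pm}-|\zeta|^2_{P_\pm}.
\]
By Finsler's lemma we can fix $\mu>0$ and $\epsilon\in(0,1)$ so that $\sigma_+$ and $\sigma_--\mu|\hat u|^2$ are positive definite. Taking $\zeta^+=0$ in the latter gives $\|D_0\|^2\le1-\epsilon$.

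Write $\sigma_-=|\hat h|^2$ with $\hat h$ linear in $(\zeta^+,\hat z)$. Then $|\zeta|_\Gamma^2=|\zeta^+|_\Gamma^2+|\hat h|^2-\sigma_+$. Hence there is a real matrix $[A_g\ B_g]$ of norm less than one with
\begin{equation}\label{back}
\Gamma^{1/2}\zeta=A_g\Gamma^{1/2}\zeta^++B_g\hat h.
\end{equation}
Define $g=B_g^T(I-\lambda A_g^T)^{-1}\Gamma^{-1/2}B_1$. The bound on $\|g\|_2$ follows from $\sum_jA_g^jB_gB_g^T(A_g^T)^j\le I$.

{\it Step 2: a dissipation inequality.} For $\hat z\in\ell_2^+$ and $k\ge0$, let $\zeta(k)=\sum_{j\ge0}(A^T)^jC^T\hat z(k+j)$. This defines all the signals of Step 1 as elements of $\ell_2^+$. Put $h(k)=\hat h(k+1)$ for $k\ge0$. Iterating \eqref{back} gives $\hat d=T_g^*h$. Sum $\sigma_-$ over $k\ge0$, and use $\sigma_-\ge\mu|\hat u|^2$ at time $0$. Since $P_->0$, we obtain
\begin{equation}\label{diss}
\|\hat p\|^2+\|h\|^2+c\|\hat d\|^2+\epsilon\|\zeta^+\|^2\le(1-\epsilon)\|\hat z\|^2+\mu\sum_{k\ge1}|\hat u(k)|^2.
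\end{equation}

{\it Step 3: proof of (a).} Set $d=Nw$, add an input $\sqrt\epsilon\,\nu$ to the state equation, and add an output $\delta u$ with $\delta^2=(1-\epsilon)/\mu$. The total disturbance $y=B_0p+B_1d+\sqrt\epsilon\,\nu$ equals $x^+-Ax-B_2u$, so the controller can compute $\lambda y$. For every $\Theta\in\RH$, the law $u=\Theta\lambda y$ is internally stabilizing, because $A$ is stable and $y$ does not depend on $u$. With $G=\lambda C(I-\lambda A)^{-1}$, the closed loop is $G_1+G_2\Theta G_3$, where
\[
G_1=\begin{bmatrix}D_0+GB_0&GB_1N&\sqrt\epsilon\,G\\0&0&0\end{bmatrix},\quad
G_2=\lambda\begin{bmatrix}D_2+GB_2\\ \delta I\end{bmatrix},\quad
G_3=\begin{bmatrix}B_0&B_1N&\sqrt\epsilon\,I\end{bmatrix}.
\]
The rank conditions of \eqref{four} hold.

Let $f=(p,w,\nu)\in\ell_2$ satisfy $y=G_3f\in\ell_2^+$. The first component of $G_1f$ is $D_0p+Gy$. Its restriction to negative times is $D_0(I-\Pi)p$. Its restriction to nonnegative times is
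\[
{\cal S}f_+:=D_0p_++T_G\big(B_0p_++B_1\Pi Nw+\sqrt\epsilon\,\nu_+\big),\qquad f_+=(p_+,w,\nu_+)=(\Pi p,w,\Pi\nu).
\]
The signal $w$ may be nonzero at negative times. Accordingly, regard ${\cal S}$ as an operator on $\ell_2^+\oplus\ell_2\oplus\ell_2^+$. Its adjoint is ${\cal S}^*\hat z=(\hat p,N^*\hat d,\sqrt\epsilon\,\zeta^+)$. The operator ${\cal U}=T_{\lambda(D_2+GB_2)}$ has $({\cal U}^*\hat z)(k)=\hat u(k+1)$. Thus \eqref{tw} and \eqref{diss} give
\[
{\cal S}{\cal S}^*\le(1-\epsilon)(I+\delta^{-2}{\cal U}{\cal U}^*).
\]
By Douglas' factorization lemma, ${\cal S}=[I\ \ \delta^{-1}{\cal U}]\,{\cal R}$ for an operator with $\|{\cal R}\|^2\le1-\epsilon$. So there is $v\in\ell_2^+$ with
\[
\|{\cal S}f_++{\cal U}v\|^2+\delta^2\|v\|^2\le(1-\epsilon)\|f_+\|^2.
\]
Adding the negative times and using $\|D_0\|^2\le1-\epsilon$, we get $\|G_1f+G_2v\|^2\le(1-\epsilon)\|f\|^2$.

By \eqref{four}, some $\Theta$ gives a closed-loop norm below one. Discarding $\nu$ and $\delta u$ leaves $\|[M_p\ \ M_dN]\|_\infty<1$, which is \eqref{cert2} for $Y=(NN^*)^{-1}$. We have thus solved a standard ${\cal H}_\infty$ problem of order $n+\deg N$ with measurement $x$. A solvable problem of this kind has a solution of at most that order, which can be found from LMIs \cite{GahA94}.

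{\it Step 4: proof of (b).} A noise-informed controller can also compute $\lambda w=\lambda N^{-1}d$. Append the block row $[0\ \ I\ \ 0]$ to $G_3$. Now $G_3f\in\ell_2^+$ forces $w\in\ell_2^+$, so the middle component of ${\cal S}^*\hat z$ becomes $\Pi N^*\hat d$. The existence of $\Theta$ follows as in Step 3.
\end{proof}

\subsection{A Two-Weight Inequality}

Parts (a) and (b) differ only by the projection $\Pi$. The next lemma bounds the cost of removing it.

\begin{lem}\label{lem:riesz}
Let $g\in\RH$ have $m$ columns, $\deg g\le n$ and $\|g\|_2^2\le S$, where $S>0$. Let $\tau\ge1$ be an integer and $c\ge33me^{-\tau}/(\tau S)$. Then \eqref{tw} holds for some $N$ with $N,N^{-1}\in\RH$, $\deg N\le n\tau^2$ and
\[
\int\tr(NN^*)^{-1}\le\frac{\tau(\tau+5)}{\pi^2}\,S.
\]
\end{lem}

\begin{proof}
{\it Step 1: the weight.} Write $\Sigma=g^*g=\sum_k\Sigma_k\lambda^k$ and $H=\frac12\Sigma_0+\sum_{k\ge1}\Sigma_k\lambda^k$. Then $H\in\RH$, $\deg H\le n$ and $H+H^*=\Sigma$ on the circle. Hence $H+H^*\ge0$ in the disc, and $(H+t)^{-1}\in\RH$ for $t>0$. On the circle put
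\[
R=(HH^*)^{1/2},\qquad E_t=(H+t)(H+t)^*=R^2+t\Sigma+t^2.
\]
If $f=T_g^*h$, then $v=(H+t)^{-1}f$ lies in $\ell_2^+$, and
\begin{equation}\label{koosis}
\|h\|^2\ge2\re\langle h,gv\rangle-\|gv\|^2=2\re\langle f-Hv,v\rangle=2t\|v\|^2=2t\langle E_t^{-1}f,f\rangle.
\end{equation}
Define
\begin{equation}\label{W}
a=\frac{2S}{\pi^2m},\qquad t_j=a\Big(1+\frac1\tau\Big)^j,\qquad
W=cI+\frac1{\tau^2}\sum_{j=0}^{\tau^2-1}2t_jE_{t_j}^{-1}.
\end{equation}
The rational function $W$ is positive definite and has degree at most $2n\tau^2$. It therefore has a spectral factorization $W=NN^*$ with $N,N^{-1}\in\RH$ and $\deg N\le n\tau^2$. Averaging \eqref{koosis} over the $t_j$ proves \eqref{tw}.

Put $b=ae^{\tau-1/2}$. Then $t_{\tau^2}\ge b$. Also $c\ge4/(\tau b)$, because $2\pi^2\sqrt e<33$. Since $E_t$ increases with $t$ and $t_{j+1}-t_j=t_j/\tau$,
\[
W\ge W_1:=cI+\frac2\tau\int_a^bE_t^{-1}\,dt.
\]

{\it Step 2: a pointwise bound.} We use
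\begin{equation}\label{atan}
\arctan x\ge\frac{x}{1+2x/\pi}\qquad(x\ge0).
\end{equation}
Indeed, the difference vanishes at $0$ and at $\infty$, and its derivative changes sign once, from positive to negative. For $\rho\ge0$, the bound on $c$ and \eqref{atan} give
\begin{equation}\label{psi}
\psi(\rho):=c+\frac2\tau\int_a^b\frac{dt}{\rho^2+t^2}
\ge\frac2\tau\Big(\frac1b+\int_a^\infty\frac{dt}{\rho^2+t^2}\Big)
\ge\frac2\tau\Big(\frac1b+\frac1{a+2\rho/\pi}\Big).
\end{equation}
Let $\Omega=\psi(R)^{-1}$ and $C_t=(R^2+t^2)^{-1}\Omega$. The matrix
\[
c\begin{bmatrix}I&\Omega\\\Omega&\Omega^2\end{bmatrix}
+\frac2\tau\int_a^b\begin{bmatrix}E_t^{-1}&C_t\\C_t&C_tE_tC_t\end{bmatrix}dt
\]
is positive semidefinite, and its first block row is $[W_1\ \ I]$. Its Schur complement gives
\[
W_1^{-1}\le\Omega+\frac2\tau\int_a^bt\,C_t\Sigma C_t\,dt.
\]
On an eigenvector of $R$ with eigenvalue $\rho$, the matrix $\frac2\tau\int_a^btC_t^2\,dt$ has eigenvalue at most
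\[
\frac1{\tau(\rho^2+a^2)\psi(\rho)^2}\le\frac{\tau(a+2\rho/\pi)^2}{4(\rho^2+a^2)}\le\tau\Big(\frac14+\frac1{\pi^2}\Big).
\]
Next put $b'=\pi^2b/4$ and $\varphi(\rho)=\int_0^{b'}\frac{\rho^2\,dt}{\rho^2+t^2}=\rho\arctan(b'/\rho)$. By \eqref{psi} and \eqref{atan},
\[
\frac1{\psi(\rho)}\le\frac\tau2\Big[a+\Big(\frac1b+\frac\pi{2\rho}\Big)^{-1}\Big]\le\frac{\tau a}2+\frac{2\tau}{\pi^2}\varphi(\rho),
\]
with the case $\rho=0$ understood by continuity. Together these estimates give
\begin{equation}\label{point}
\tr W^{-1}\le\frac\tau{\pi^2}\Big[S+2\tr\varphi(R)+\Big(\frac{\pi^2}4+1\Big)\tr\Sigma\Big].
\end{equation}

{\it Step 3: the average of $\tr\varphi(R)$.} From $(H-t)(H+t)^*+(H+t)(H-t)^*=2(R^2-t^2)$ we get
\[
\re\tr H(H+t)^{-1}=\frac m2+\frac12\tr(R^2-t^2)E_t^{-1}.
\]
Replacing $E_t$ by $R^2+t^2$ on the right gives $\tr R^2(R^2+t^2)^{-1}$. By monotonicity and convexity of the matrix inverse, $\Lambda=(R^2+t^2)^{-1}-E_t^{-1}$ satisfies
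\[
0\le\Lambda\le t(R^2+t^2)^{-1}\Sigma(R^2+t^2)^{-1}.
\]
Since $\tr(R^2-t^2)\Lambda\le\tr R^2\Lambda$, it follows that
\begin{equation}\label{compare}
\tr R^2(R^2+t^2)^{-1}\le\re\tr H(H+t)^{-1}+\frac12\tr\big[\Sigma\,tR^2(R^2+t^2)^{-2}\big].
\end{equation}
The function $H(H+t)^{-1}$ is analytic in the closed disc, and $H(0)\ge0$ has trace at most $S/2$. The mean value property and concavity of $x/(x+t)$ give
\[
\int\re\tr H(H+t)^{-1}=\tr H(0)(H(0)+t)^{-1}\le\frac{S/2}{t+S/(2m)}.
\]
Integrate \eqref{compare} over the circle and over $0<t<b'$, using $\int_0^\infty t\rho^2(\rho^2+t^2)^{-2}dt\le\frac12$. Since $2mb'/S=e^{\tau-1/2}$ and $\tau\ge1$,
\[
\int\tr\varphi(R)\le\frac S2\ln(1+e^{\tau-1/2})+\frac S4\le\frac S2\Big(\tau+\frac12\Big).
\]
Substitution in \eqref{point} completes the proof, as $\frac52+\frac{\pi^2}4<5$.
\end{proof}

\subsection{Controller Construction}

\begin{proof}[Proof of Theorem \ref{thm:main}]
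(i) Let a noise-informed controller have $\gamma(K)<\gamma$, and take $X,{\cal P}_\pm$ from Lemma~\ref{lem:ana}. Let $J=[I\ \ 0]$ select the plant state, and put
\[
P_\pm=J{\cal P}_\pm J^T,\qquad Z_\pm=[D_K\ \ C_K]{\cal P}_\pm J^T.
\]
Multiply $\Xi({\cal P}_\pm)>0$ by $\diag\{J,I\}$ and its transpose, and use ${\cal P}_\pm\ge{\cal P}_\pm J^TP_\pm^{-1}J{\cal P}_\pm$. The result is the Schur complement form of ${\cal L}(P_\pm,Z_\pm,X)>0$. Moreover $J{\cal B}_1=B_1$ and $({\cal P}_+-{\cal P}_-)^{-1}\ge J^T(P_+-P_-)^{-1}J$. Hence $\tr B_1^T(P_+-P_-)^{-1}B_1<\gamma^2$, and $\gamma_0<\gamma$.

Conversely, apply Lemma~\ref{lem:weight} with $c=0$ to a solution of \eqref{lmi}. Choose $N,N^{-1}\in\RH$ with $(NN^*)^{-1}=g^*g+\epsilon I$. Then $\|gN\|_\infty\le1$, so $\|\Pi N^*T_g^*h\|=\|T_{gN}^*h\|\le\|h\|$. Part (b) gives a noise-informed controller with $\gamma(K)^2\le\tr Q+m\epsilon$.

(ii) Take a solution of \eqref{lmi} with $\tr Q<\gamma^2$, and a solution of \eqref{hinf} with $\beta=\kappa\gamma/\sqrt m$. Form the convex combination of each triple $(P_\pm,Z_\pm,X)$ with the latter solution, with weights $\tau/(\tau+1)$ and $1/(\tau+1)$. Since ${\cal L}$ is affine, the new triples satisfy the hypotheses of Lemma~\ref{lem:weight} with
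\[
c=\frac m{(\tau+1)\kappa^2\gamma^2},\qquad \tr B_1^T\Gamma^{-1}B_1\le S:=\frac{\tau+1}\tau\gamma^2.
\]
The condition $c\ge33me^{-\tau}/(\tau S)$ is equivalent to $e^\tau\ge33\kappa^2$, which holds. Lemmas~\ref{lem:riesz} and \ref{lem:weight}(a) give a state-feedback controller of order at most $n(1+\tau^2)$ with
\[
\gamma(K)\le\frac{\sqrt{(\tau+1)(\tau+5)}}\pi\,\gamma\le\frac{\tau+3}\pi\,\gamma\le\frac{2\ln\kappa+7.5}\pi\,\gamma.
\]
Finally $7.5/\pi<2.4$.
\end{proof}

The design involves no alternation between scalings and controllers. One solves \eqref{lmi} and \eqref{hinf}, forms $g$ from \eqref{back}, factors the weight \eqref{W}, and solves one standard ${\cal H}_\infty$ problem.

\section{Optimality of the Synthesis Condition}

We first show that the logarithm and its constant cannot be improved.

\begin{thm}\label{thm:gap}
For $\kappa\ge1$ let $r=(\kappa^2-1)/(\kappa^2+1)$ and $s=2\kappa/(\kappa^2+1)$. The plant
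\begin{equation}\label{gap}
x_1^+=p_1+d,\qquad x_2^+=rx_2+u,\qquad
q=\begin{bmatrix}x_1-u\\3s(rx_2+u)\end{bmatrix},\qquad e=\frac{p_2}3,
\end{equation}
with one full $2\times2$ uncertainty block, has $\gamma_0\le1$, $\gamma_\infty\le\kappa$ and $\gamma_\star>\frac2\pi\ln\kappa$.
\end{thm}

\begin{proof}
Put $k_r=1/(1-r\lambda)$ and $g=sk_r$, so that $q=(x_1-u,\,3gu)$. Since $s^2=1-r^2$, the function $|g|^2$ is the Poisson kernel at $r$. Also $\|g\|_2=1$ and $\|g\|_\infty=\kappa$. Write $X^{-1}=LI$. Condition \eqref{cert} says that $L>1/9$ and that, at every frequency,
\begin{equation}\label{gapcert}
|q|^2<|p_1|^2+(Y/L)|d|^2\qquad\text{for }(p_1,d)\ne0.
\end{equation}

The gain $u=\theta x_1$ with $\theta=1/(1+9\kappa^2)$ gives
\[
|q|^2\le(1-\theta)|p_1+d|^2\le|p_1|^2+9\kappa^2|d|^2.
\]
The last inequality is strict if $d=0\ne p_1$. So every constant $Y>9L\kappa^2$ is admissible, and $\gamma_\infty\le\kappa$.

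The noise-informed law $u=\lambda d$ gives $|q|^2=|p_1|^2+9|g|^2|d|^2$. By convexity, $u=(1-\epsilon)\lambda d+\epsilon\theta x_1$ satisfies \eqref{gapcert} with $Y=9L[(1-\epsilon)|g|^2+\epsilon(\kappa^2+1)]$. Letting $\epsilon\downarrow0$ and $L\downarrow1/9$ gives $\gamma_0\le1$ by Theorem~\ref{thm:main}(i).

Under any stabilizing state feedback, $u=\Psi\lambda(p_1+d)$ for some $\Psi\in\RH$. Then $|q|^2=\chi|p_1+d|^2$ with $\chi=|1-\Psi|^2+9|g\Psi|^2$. Maximizing over $p_1$ in \eqref{gapcert} shows that $\chi<1$ and $Y/L>\chi/(1-\chi)$. Hence
\[
Y>\frac1w-\frac19,\qquad\text{where}\quad w:=9(1-\chi)\le2\re(9\Psi)-|9g\Psi|^2.
\]
Put $v=9\Psi k_r$. The Cauchy and Poisson formulas and Jensen's inequality give
\[
\int w|k_r|^2\le2\re\int v\bar k_r-\int|v|^2|g|^2\le2\re v(r)-|v(r)|^2\le1.
\]
By the Cauchy--Schwarz inequality, $\int w^{-1}\ge(\int|k_r|)^2$. Finally,
\[
\int|k_r|\ge\frac1\pi\int_0^\pi\frac{d\omega}{\sqrt{(1-r)^2+\omega^2}}
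\ge\frac1\pi\ln\frac{2\pi}{1-r}=\frac1\pi\ln\big(\pi(\kappa^2+1)\big)>\frac2\pi\ln\kappa+0.36.
\]
Thus $\gamma_\star^2\ge(\frac2\pi\ln\kappa+0.36)^2-\frac19>(\frac2\pi\ln\kappa)^2$.
\end{proof}

One might hope that a more elaborate convex condition closes this gap. To rule this out, we attach to a plant a network of uncertain sensors for $d$. The controller can silence some of the sensor errors, and it can recover $d$ exactly when a given formula is satisfiable.

\begin{thm}\label{thm:red}
Given a plant \eqref{plant} with rational data and $B_1\ne0$, a 3-CNF formula, and a rational $\epsilon>0$, one can construct a second such plant in polynomial time. It has the same noise input and additional full $m\times m$ uncertainty blocks. Its optimal levels satisfy $\gamma_\infty'\le\gamma_\infty$ and
\[
\gamma_\star'\le\gamma_0\ \text{ if the formula is satisfiable},\qquad
\gamma_\star'\ge\gamma_\star/\sqrt{1+\epsilon}\ \text{ otherwise}.
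\]
\end{thm}

\begin{proof}
{\it Construction.} Let $\nu$ be the least positive integer with $\nu^2\tr[(B_1^TB_1)^2]\ge6m/\epsilon$, and put $\xi=\nu B_1^Tx$. All new signals take values in ${\bf R}^m$. Add a control $u_i$ for each variable $i$. Index the literal positions by $o=(j,a)$, where $j$ is a clause and $a\in\{1,2,3\}$. For each position add a block $p_o=\Delta_oq_o$, with
\[
q_o=u_i\ \text{ if the literal is variable } i,\qquad q_o=\xi-u_i\ \text{ if it is the negation of variable } i.
\]
Add the states
\[
s_0^+=d+\sum_jp_{j1},\qquad s_{ja}^+=p_{ja}-p_{j1}\quad(a=2,3),
\]
and write $s_{j1}=0$. The equations for $x$ and $z$ are unchanged. If $L_o^{-1}I$ is the scaling of block $o$, the certificate condition for the new plant says that
\begin{equation}\label{form}
|p|^2_{X^{-1}}+|d|_Y^2-|z|^2_{\hat X^{-1}}+\sum_oL_o\big(|p_o|^2-|q_o|^2\big)
\end{equation}
is a positive definite form in the inputs at every frequency. A static gain for the old plant, together with $u_i=0$ and small $L_o$, keeps its function $Y$. Hence $\gamma'_\infty\le\gamma_\infty$.

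{\it Satisfiable case.} Fix a satisfying assignment. Put $u_i=0$ for true variables and $u_i=\xi$ for false ones. Select a true literal $(j,a(j))$ in every clause. Then $q_o=0$ at the selected positions, and the controller can form
\[
\bar d=s_0+\sum_js_{j,a(j)}=\lambda\Big(d+\sum_jp_{j,a(j)}\Big).
\]
Take any noise-informed controller \eqref{ctrl} for the old plant, with certificate $(X,Y)$, and implement
\[
\tilde x^+=A_K(\tilde x+B_d\bar d)+B_Kx,\qquad u=C_K(\tilde x+B_d\bar d)+D_Kx.
\]
This is a stabilizing state feedback for the new plant. When the selected $p_o$ vanish, it reproduces \eqref{ctrl} with $x_K=\tilde x+B_d\bar d$. The unselected $p_o$ affect no output.

Choose the unselected $L_o$ small. Then \eqref{form} is positive definite on the subspace where the selected $p_o$ vanish. Now choose the selected $L_o$ large, which makes it positive definite on the whole space. Both choices can be made uniformly on the circle, by compactness. Since $Y$ is unchanged, Theorem~\ref{thm:main}(i) gives $\gamma_\star'\le\gamma_0$.

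{\it Unsatisfiable case.} Take any state-feedback controller for the new plant and any certificate, and put $V=\int\tr Y$. Call a position {\it quiet} if $L_o>\epsilon V/(3m)$.

Suppose two quiet positions $o,o'$ carry complementary literals. Then $q_o+q_{o'}=\xi$. With $d$ as the only input, \eqref{form} gives $|d|_Y^2\ge\frac12\min(L_o,L_{o'})|\xi|^2$. The first Markov parameter from $d$ to $\xi$ is $\nu B_1^TB_1$. Taking traces and averages yields
\[
V\ge\tfrac12\min(L_o,L_{o'})\,\nu^2\tr[(B_1^TB_1)^2]>V,
\]
a contradiction. So one assignment makes all quiet literals true. As the formula is unsatisfiable, some clause $j$ has no quiet position, and $\sum_aL_{ja}\le\epsilon V/m$.

Choose $p_{j1}=p_{j2}=p_{j3}=-d$ and set all other $p_o$ to zero. Then all new states vanish. Let $K$ be the given controller with these measurements set to zero and the outputs $u_i$ discarded. It stabilizes the old plant, since the closed-loop state matrix is block triangular. By \eqref{form}, it has the certificate $(X,\,Y+(\epsilon V/m)I)$. Therefore $\gamma_\star^2\le(1+\epsilon)V$.
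\end{proof}

We can now identify the approximation threshold. Normalize the desired level to one. For rational $\kappa\ge1$, let ${\cal G}_\kappa$ be the class of plants \eqref{plant} with rational data and $\sqrt m\,\gamma_\infty\le\kappa$. The worst-case gap of the LMI on this class is
\[
\alpha(\kappa)=\sup\{\gamma_\star:\ \text{the plant is in }{\cal G}_\kappa\text{ and has }\gamma_0\le1\}.
\]

\begin{thm}\label{thm:threshold}
We have $\frac2\pi\ln\kappa<\alpha(\kappa)\le\frac2\pi\ln\kappa+2.4$. Moreover:
\begin{enumerate}
\item[(i)] On ${\cal G}_\kappa$, the test $\gamma_0\le1$ distinguishes $\gamma_\star\le1$ from $\gamma_\star>\alpha(\kappa)$.
\item[(ii)] For each fixed $\alpha$ with $1\le\alpha<\alpha(\kappa)$, it is NP-hard on ${\cal G}_\kappa$ to distinguish $\gamma_\star\le1$ from $\gamma_\star>\alpha$. For $\kappa\ge5$ and $\alpha=\frac2\pi\ln\kappa$, this holds already for stable plants with $m=1$, one full $2\times2$ block, and otherwise non-repeated scalar blocks.
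\item[(iii)] When $\kappa$ is unrestricted, there is $c_0>0$ such that approximating $\gamma_\star$ within a factor $1+c_0\ell$ is NP-hard, where $\ell$ is the bit length of the plant data.
\end{enumerate}
\end{thm}

\begin{proof}
The bounds on $\alpha(\kappa)$ follow from Theorems~\ref{thm:gap} and \ref{thm:main}(ii). Part (i) follows from $\gamma_0\le\gamma_\star$ and the definition of $\alpha(\kappa)$.

For (ii), fix a plant in ${\cal G}_\kappa$ with $\gamma_0\le1$ and $\gamma_\star>\alpha$. It has $B_1\ne0$, since otherwise $\gamma_\star=0$. Fix $\epsilon$ with $\gamma_\star/\sqrt{1+\epsilon}>\alpha$. Theorem~\ref{thm:red} is then a reduction from 3-SAT whose outputs lie in ${\cal G}_\kappa$. For the special case, use the plant \eqref{gap}.

For (iii), apply Theorem~\ref{thm:red} to \eqref{gap} with $\epsilon=1$ and $\kappa=2^k$. Only a fixed number of entries depend on $k$, and each has $O(k)$ bits. Let $k$ be the bit length of the remaining data plus a large constant. Then $k$ is polynomial in the size of the formula and $\ell=O(k)$. The two cases give $\gamma_\star'\le1$ and $\gamma_\star'>(\sqrt2\ln2/\pi)\,k$.
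\end{proof}

\section{Illustrative Examples}

\subsection{A Slow First-Order Plant}

Let $x^+=rx+d$ and $e=x$, with $0<r<1$ and all matrices attached to $p,q,u$ equal to zero. Then $\gamma_\star=\gamma_0=(1-r^2)^{-1/2}$ and $\gamma_\infty=(1-r)^{-1}$. With slack variable $V$, the first two LMIs of \cite[Theorem 1]{Wu26} reduce to $P_\pm>0$ and
\[
P_\pm^2-(2V-V^2)P_\pm+r^2V^2<0.
\]
This forces $0<V<2(1-r)$ and
\[
P_+-P_-<V\sqrt{(2-V)^2-4r^2}<4(1-r)\sqrt{1-r^2}.
\]
Any level certified by those LMIs has $\gamma^2>(P_+-P_-)^{-1}$. Hence $\gamma>\frac12\sqrt\kappa\,\gamma_\star$, where $\kappa=\gamma_\infty/\gamma_0$. At $\kappa=10^4$ this factor is $50$. The factor in Theorem~\ref{thm:main} is below $8.3$ for every plant with the same $\kappa$.

\subsection{The Value of Gain Scheduling}

Suppose that the controller for \eqref{gap} contains a copy of $\Delta$. Since $q$ is a function of $x$ and $u$, the controller can reproduce $p$ and compute $d(k-1)=x_1(k)-p_1(k-1)$. It can then implement the noise-informed law in the proof of Theorem~\ref{thm:gap}, with the same map from $d$ to $e$ for every $\Delta$. Thus scheduling achieves every level above $1$, while every unscheduled state-feedback controller \eqref{ctrl} has cost above $\frac2\pi\ln\kappa$. In this plant, scheduling helps because it separates the noise from the uncertainty.

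\section{Conclusion}

For Paganini's robust ${\cal H}_2$ cost, state-feedback synthesis is NP-hard even when the controller order is free. The plant-size LMI \eqref{lmi} nevertheless leads to controllers within a logarithmic factor of the optimum. Unless ${\rm P}={\rm NP}$, no polynomial-time test has a smaller worst-case gap on any class ${\cal G}_\kappa$. That gap is the worst-case advantage of measuring the past noise, and it equals $\frac2\pi\ln\kappa$ up to an additive $2.4$.

These results concern discrete-time plants with measured state and linear time-invariant controllers. We have not treated continuous time, nonlinear controllers or general output feedback. The exact value of $\alpha(\kappa)$ also remains open.

\end{document}
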